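\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\codim}{codim}

\title{Global attractors and fast-slow reduction for actor-critic\\
mean dynamics without confinement or coercivity}
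\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite-state actor-critic mean dynamics, a policy parameter, a critic, and
a state law evolve together. Prytula proved that this system has a compact
global attractor when the actor is confined to a box and the critic carries a
ridge term. He also obtained a fast-slow reduction under uniform mixing and a
pathwise stability hypothesis. We remove all four hypotheses. With no box and
no ridge, bounded sets have bounded orbits, for arbitrary features and every
locally Lipschitz generator family. A compact global attractor exists if the
features span on each closed class of the chain, and this condition is
necessary when the transition graph does not depend on the policy. The
attractor obeys an explicit bound that involves only the rewards and the
features. If a sufficiently large box is kept, its interior has an attractor
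whose size is bounded independently of the box. For the reduction, the only
additional requirement is uniqueness of the invariant law under each fixed
policy. We prove tracking and upper semicontinuity of attractors both for a
fast state law and in the joint limit of a fast state law and a fast critic.
For the boxed system, the joint limit holds in Hausdorff distance with a linear
rate.
\end{abstract}

\section{Introduction}

A recommender that learns online decides which data it will see next. If it
stops showing an item, or if a group of users becomes rare, the corresponding
terms almost disappear from its updates. The remaining terms keep moving the
shared parameters, and it is not obvious that anything prevents these from
drifting to infinity. The usual safeguards are to clip the policy parameter and
to regularize the value estimate.

Prytula \cite{Pry} studied this feedback loop as an autonomous system for the
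actor parameter $\theta$, the critic $w$, and the state law $\mu$, with
$\delta\dot\mu=Q_\theta^*\mu$. Both safeguards are built into his model: a
damping factor confines $\theta$ to a box, and a ridge term makes the critic
coercive. They are the source of the global attractor in
\cite[Theorem~2]{Pry}. Under uniform exponential mixing and a further stability
estimate along all measurable policy paths, \cite[Theorem~8 and
Corollary~9]{Pry} compare the system with its limit as $\delta\to0$. That paper
leaves aside the undamped actor, an interiority argument for the box, and the
limit in which the critic is fast as well.

This paper has three main results. The first, Theorem~\ref{thm:attractor}, is
that neither safeguard is needed. Orbits are bounded with no condition on the
features and no ergodicity. A compact global attractor exists as soon as the
features span on every closed class of the chain, and its size is bounded
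independently of the generator, the temperature, the ridge parameter, and the
timescales. For generators induced by a Markov decision process, the spanning
condition is necessary and sufficient. The second,
Theorem~\ref{thm:interior}, concerns the boxed system. If the box is large,
all orbits starting inside it approach a compact subset of the interior, so
none of them converges to a boundary equilibrium created by the damping. The
third, Theorem~\ref{thm:tracking} with Corollary~\ref{cor:usc}, is the
fast-slow reduction, with or without the safeguards and including the
two-parameter limit. In place of the two stability hypotheses of \cite{Pry}, it
assumes only that each $Q_\theta$ has a unique invariant law. The three results
of \cite{Pry} quoted above are special cases.

Removing the box changes what the attractor says about learning. We show in
Proposition~\ref{prop:onto} that the attractor of the boxed system always
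projects onto the whole box, so it excludes no policy. The attractors
constructed here confine the policy to a region determined by the rewards and
the features. The mechanism is the entropy term in the actor equation, which
turns that equation into a weighted relaxation toward finitely many hyperplanes
with fixed normals. We use a Lyapunov function that works for all choices of
the weights, however small some of them become.

Several ingredients come from earlier work. Aharoni, Duchet, and Wajnryb
\cite{ADW} and Meshulam \cite{Mes} proved that successive projections onto
finitely many fixed affine subspaces stay bounded; see \cite{BT,RC} for recent
extensions. Lemma~\ref{lem:trap} is a continuous-time form of this principle,
with moving hyperplanes, an explicit radius, and an entrance time. Trapping
regions of a related kind occur in the study of mass-action systems
\cite{Cra,OAI}. The pathwise estimate of Proposition~\ref{prop:path} is a
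version of Moreau's consensus theorem \cite{Mor}. Once compact absorbing sets
are available, the reduction follows the Tikhonov and upper-semicontinuity
arguments of \cite{Kha,HLR,Pry}. In reinforcement learning, entropy-regularized
softmax methods have been analyzed without projection for exact policy
gradients \cite{MXSS,CSS}, and for a mirror-descent actor with a realizable
critic and separated timescales \cite{ZSS}. Our attractor theorems use no
monotone objective, no realizability, and no separation of timescales.

\section{Model}

We use the model of \cite{Pry} with a larger range of parameters. The state set
is $S=\{1,\dots,N\}$, its probability simplex is $\Delta_S$, and the action set
is finite. Each state-action pair has a reward $r_{i,a}\in\R$, an actor feature
$\psi_{i,a}\in\R^d$, and a critic feature $\varphi_{i,a}\in\R^m$. The
parameters are
\[
\tau,\varepsilon,\delta>0,\qquad \lambda_c\ge0,\qquad R\in(0,\infty].
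\]
For $R<\infty$ put $\Theta:=[-R,R]^d$ and
$D(\theta):=\diag(R^2-\theta_1^2,\dots,R^2-\theta_d^2)$. For $R=\infty$ put
$\Theta:=\R^d$ and $D(\theta):=I_d$. The policy and the occupancy measure are
\[
\pi_\theta(a\mid i):=\frac{\exp(\psi_{i,a}\cdot\theta/\tau)}
{\sum_{a'}\exp(\psi_{i,a'}\cdot\theta/\tau)},
\qquad
\nu_{\theta,\mu}(i,a):=\mu_i\pi_\theta(a\mid i),
\]
and the averaged fields are
\begin{gather*}
b(\theta,\mu):=\sum_{i,a}\nu_{\theta,\mu}(i,a)\,r_{i,a}\varphi_{i,a},
\qquad
A(\theta,\mu):=\lambda_cI_m+\sum_{i,a}\nu_{\theta,\mu}(i,a)\,
\varphi_{i,a}\varphi_{i,a}^\top,\\
\widetilde G(\theta,w,\mu):=\sum_{i,a}\nu_{\theta,\mu}(i,a)
\bigl(r_{i,a}+\varphi_{i,a}\cdot w-\tau\log\pi_\theta(a\mid i)\bigr)
\nabla_\theta\log\pi_\theta(a\mid i).
\end{gather*}
We write $G:=D\widetilde G$.

\begin{assumption}\label{ass:gen}
Each $Q_\theta=(q_{ij}(\theta))$, $\theta\in\Theta$, has nonnegative
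off-diagonal entries and zero row sums, and $\theta\mapsto Q_\theta$ is locally
Lipschitz.
\end{assumption}

With $Q_\theta^*$ denoting the transpose, the system is
\begin{equation}\label{eq:main}
\dot\theta=G(\theta,w,\mu),\qquad
\varepsilon\dot w=b(\theta,\mu)-A(\theta,\mu)w,\qquad
\delta\dot\mu=Q_\theta^*\mu
\end{equation}
on $X:=\Theta\times\R^m\times\Delta_S$. The metric $d_X$ is the sum of the
Euclidean distances in $\theta$ and $w$ and the $\ell^1$ distance in $\mu$, and
$\dist_X(B,B'):=\sup_{x\in B}\inf_{y\in B'}d_X(x,y)$. The setting of \cite{Pry}
is $R<\infty$, $\lambda_c>0$, $\varepsilon=1$.

For $I\subset S$ let
\[
\out_\theta(I):=\sum_{i\in I}\sum_{j\notin I}q_{ij}(\theta).
\]
A nonempty set $I$ is \emph{closed} for $Q_\theta$ if $\out_\theta(I)=0$. A
\emph{global attractor} is a compact invariant set that attracts all bounded
sets. We use the following standard fact \cite{Rob}. If $K$ is nonempty,
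compact, and forward invariant for a continuous semiflow $S(t)$, then
$\omega(K)=\bigcap_{t\ge0}S(t)K$ is nonempty, compact, and invariant, and it
attracts every set that $K$ absorbs.

\section{Global attractor}

The actor and critic equations have a common structure. We first identify it
and construct trapping sets for it. We then show that the chain keeps enough
weight on the relevant states to drive all orbits into these sets.

Consider equations in $\R^n$ of the form
\begin{equation}\label{eq:relax}
\dot x=-\sum_l c_l(t)\bigl(v_l\cdot x-z_l(t)\bigr)v_l ,
\end{equation}
where $\cV=(v_l)$ is a finite family of unit vectors spanning $\R^n$, and the
\emph{weights} $c_l\ge0$ and \emph{targets} $z_l$ are continuous. We call the
weights \emph{$\chi$-exciting}, for $\chi>0$, if
\[
\sum_{l:\,v_l\cdot u\ne0}c_l\ge\chi\qquad\text{for every }u\ne0 .
\]

The critic field $b-Aw$ has this form. Each pair $(i,a)$ with
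$\varphi_{i,a}\neq0$ contributes the term
\begin{equation}\label{eq:critic}
v=\frac{\varphi_{i,a}}{|\varphi_{i,a}|},\qquad
c=\nu_{\theta,\mu}(i,a)|\varphi_{i,a}|^2,\qquad
z=\frac{r_{i,a}}{|\varphi_{i,a}|},
\end{equation}
and each coordinate vector of $\R^m$ contributes a term with weight $\lambda_c$
and target $0$. Let $\cV_c$ be this family of directions.

For the actor, $\tau\nabla_\theta\log\pi_\theta(a\mid i)$ is the feature
$\psi_{i,a}$ centered under $\pi_\theta(\cdot\mid i)$, and
$\tau\log\pi_\theta(a\mid i)-\psi_{i,a}\cdot\theta$ does not depend on $a$.
Hence
\[
\widetilde G=\frac1\tau\sum_i\mu_i\,
\operatorname{Cov}_{a\sim\pi_\theta(\cdot\mid i)}
\bigl(r_{i,a}+\varphi_{i,a}\cdot w-\psi_{i,a}\cdot\theta,\ \psi_{i,a}\bigr).
\]
Since $\operatorname{Cov}_\pi(f,f')=\sum_{a<a'}\pi_a\pi_{a'}
(f_a-f_{a'})(f'_a-f'_{a'})$, the field $\widetilde G$ also has the form
\eqref{eq:relax}. Each triple $(i,a,a')$ with $a<a'$ and
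$g:=\psi_{i,a}-\psi_{i,a'}\ne0$ contributes the term
\begin{equation}\label{eq:actor}
v=\frac g{|g|},\qquad
c=\frac{|g|^2}{\tau}\mu_i\pi_\theta(a\mid i)\pi_\theta(a'\mid i),\qquad
z=\frac{r_{i,a}-r_{i,a'}+(\varphi_{i,a}-\varphi_{i,a'})\cdot w}{|g|}.
\end{equation}
Let $\cV_a$ be this family of directions. If it does not span $\R^d$, we add
the coordinate vectors with zero weights and zero targets.

For a spanning family $\cV$ in $\R^n$ define
\[
\Lambda(\cV):=\frac{3^n}{\min|\det(v_{l_1},\dots,v_{l_n})|},
\]
where the minimum is over all bases contained in $\cV$. Write
$\Lambda_a:=\Lambda(\cV_a)$ and $\Lambda_c:=\Lambda(\cV_c)$.

\begin{lemma}\label{lem:trap}
For every $M>0$ there is a compact convex set $\cC(\cV,M)$ with
\[
\{|x|\le M\}\subset\cC(\cV,M)\subset\{|x|\le\Lambda(\cV)M\}
\]
that is forward invariant for every equation \eqref{eq:relax} with
$|z_l|\le M$. If, in addition, the weights are $\chi$-exciting for all
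$t\ge0$, then every solution lies in $\cC(\cV,M)$ for
$t\ge|x(0)|^2/(4M^2\chi)$.
\end{lemma}

\begin{proof}
A \emph{flat} is the orthogonal complement of a subfamily of $\cV$. There are
finitely many flats, and they include $\R^n$ and $\{0\}$. Let $P_F$ be the
orthogonal projection onto $F$. If $F$ has codimension $k\ge1$, let
$J_F\in(0,1]$ be the least $k$-dimensional volume of a parallelepiped spanned
by a basis of $F^\perp$ taken from $\cV$, and put $\rho_F:=3^kM/J_F$. Put
$J_{\R^n}:=1$ and $\rho_{\R^n}:=0$.

Suppose that $v\in\cV$ and $P_Fv\ne0$. Then $F':=F\cap v^\perp$ is a flat of
codimension $k+1$. The distance from $v$ to $F^\perp$ is $|P_Fv|$, so
$J_{F'}\le J_F|P_Fv|$, and therefore
\begin{equation}\label{eq:rho}
\rho_{F'}\ge|P_Fv|\,\rho_{F'}\ge\frac{3^{k+1}M}{J_F}\ge3\max\{\rho_F,M\}.
\end{equation}
Every nonzero flat can be cut down to $\{0\}$ by such steps. Thus
$\rho_*:=\rho_{\{0\}}=\Lambda(\cV)M$ satisfies $\rho_*\ge3\max\{\rho_F,M\}$ for
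all $F\ne\{0\}$. Define
\[
V(x):=\max_F\bigl(|P_Fx|^2+\rho_F^2\bigr),\qquad
\cC(\cV,M):=\{V\le\rho_*^2\}.
\]
The function $V$ is convex and $|x|^2\le V(x)\le|x|^2+\rho_*^2$. Also
$M^2+\rho_F^2\le\rho_*^2$ for $F\ne\{0\}$. This gives compactness, convexity,
and both inclusions.

Let $F$ attain the maximum at $x$, and put $u:=P_Fx$. We claim that
\begin{equation}\label{eq:sign}
(v\cdot u)(v\cdot x-z)\ge2M^2
\qquad\text{whenever }v\in\cV,\ v\cdot u\ne0,\ |z|\le M.
\end{equation}
Comparing $F$ with $\R^n$ gives $|x-u|\le\rho_F$. Since $v\cdot u\ne0$, we have
$P_Fv\ne0$, and $F$ is the orthogonal sum of $F'=F\cap v^\perp$ and $\R P_Fv$.
Comparing $F$ with $F'$ gives
\[
\frac{(v\cdot u)^2}{|P_Fv|^2}=|P_Fx|^2-|P_{F'}x|^2\ge\rho_{F'}^2-\rho_F^2 .
\]
By \eqref{eq:rho}, $(v\cdot u)^2\ge9\max\{\rho_F,M\}^2-\rho_F^2$. Either
$\rho_F=0$ or $\rho_F\ge3M$, and in both cases $|v\cdot u|\ge\rho_F+2M$. The
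number $v\cdot x-z$ differs from $v\cdot u$ by at most $\rho_F+M$. It therefore
has the sign of $v\cdot u$ and absolute value at least $M$, which proves
\eqref{eq:sign}.

Along a solution, $V(x(t))$ is a maximum of finitely many $C^1$ functions, so
it is locally Lipschitz. At any $t>0$ where it is differentiable, its
derivative equals that of each function attaining the maximum, because their
difference has a minimum there. Thus, for almost every $t$,
\[
\frac d{dt}V(x(t))=2u\cdot\dot x\le-4M^2\sum_{l:\,v_l\cdot u\ne0}c_l(t)\le0 .
\]
This proves forward invariance. When $V(x)>\rho_*^2$ we have $u\ne0$, so for
$\chi$-exciting weights the derivative is at most $-4M^2\chi$. The entrance
time follows from $V(x(0))-\rho_*^2\le|x(0)|^2$.
\end{proof}

The next lemma describes how mass spreads under a time-dependent generator.

\begin{lemma}\label{lem:spread}
Let $\Theta'\subset\Theta$ be compact and let $h>0$. There is $\beta\in(0,1)$
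with the following property. Let $\delta>0$, let $\vartheta$ be a measurable
path in $\Theta'$, and let $p$ solve $\delta\dot p=Q_{\vartheta(t)}^*p$ in
$\Delta_S$. If $p_i(s)\ge p_*$ for all $i\in I$, then
$p_i(s+\delta)\ge\beta p_*$ for all $i\in I$. If moreover
$\delta^{-1}\int_s^{s+\delta}\out_{\vartheta(t)}(I)\,dt\ge h$, then
$p_j(s+\delta)\ge\beta p_*$ for some $j\notin I$.
\end{lemma}

\begin{proof}
Let $\overline q$ bound all $|q_{ii}|$ on $\Theta'$, and put
$\beta:=e^{-\overline q}\min\{1/2,h/N\}$. From
$\delta\dot p_i\ge-\overline qp_i$ we get
$p_i(t)\ge p_*e^{-\overline q(t-s)/\delta}$ for $i\in I$ and $t\ge s$. For
$j\notin I$, integrating
$\delta\dot p_j\ge-\overline qp_j+\sum_{i\in I}q_{ij}p_i$ then gives
\[
p_j(s+\delta)\ge\frac{p_*e^{-\overline q}}{\delta}
\int_s^{s+\delta}\sum_{i\in I}q_{ij}(\vartheta(t))\,dt .
\]
The sum of the right-hand sides over $j\notin I$ is at least
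$p_*e^{-\overline q}h$, so one of them is at least $\beta p_*$.
\end{proof}

We consider two spanning conditions. Each is required for every
$\theta\in\Theta$ and every set $I$ that is closed for $Q_\theta$.
\begin{itemize}
\item[(Ea)] The differences $\psi_{i,a}-\psi_{i,a'}$ with $i\in I$ span $\R^d$.
\item[(Ec)] The features $\varphi_{i,a}$ with $i\in I$ span $\R^m$.
\end{itemize}
For irreducible chains they say only that the policy and the critic have no
redundant parameters.

\begin{assumption}\label{ass:span}
Assumption~\ref{ass:gen} holds. If $R=\infty$, then \textup{(Ea)} holds. If
$\lambda_c=0$, then \textup{(Ec)} holds.
\end{assumption}

In the setting of \cite{Pry}, this adds nothing to Assumption~\ref{ass:gen}.

\begin{lemma}\label{lem:excite}
Let $\Theta'\subset\Theta$ be compact. If \textup{(Ea)} holds, there is
$\chi>0$ such that, for all $\delta,\vartheta,p$ as in Lemma~\ref{lem:spread}
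defined on $[0,\infty)$, the actor weights at $(\vartheta(t),p(t))$ are
$\chi$-exciting for $t\ge N\delta$. The same is true of the critic weights if
\textup{(Ec)} holds or $\lambda_c>0$. In particular, these conclusions hold at
every $(\theta,\mu)\in\Theta'\times\Delta_S$ with $Q_\theta^*\mu=0$.
\end{lemma}

\begin{proof}
For $u\ne0$ let $U$ be the set of states $i$ such that
$(\psi_{i,a}-\psi_{i,a'})\cdot u\ne0$ for some $a,a'$. By (Ea), no nonempty
$I\subset S\setminus U$ is closed for any $Q_\theta$. Since $S$ has finitely
many subsets and $\Theta'$ is compact, there is $h>0$, independent of $u$, with
$\out_\theta(I)\ge h$ for all such $I$ and all $\theta\in\Theta'$.

At time $s=t-N\delta$ some state has mass at least $1/N$; let $I_0$ consist of
this state. Lemma~\ref{lem:spread} gives sets $I_0\subset\dots\subset I_N$ such
that $p_i(s+k\delta)\ge\beta^k/N$ on $I_k$, and such that $I_{k+1}\ne I_k$
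whenever $I_k\cap U=\emptyset$. The sets cannot grow $N$ times, so $I_N$ meets
$U$. Hence $p_i(t)\ge\beta^N/N$ for some $i\in U$. The action probabilities are
bounded below on $\Theta'$. By \eqref{eq:actor}, one of the terms with
$v\cdot u\neq0$ therefore has weight bounded below by a positive constant.

Under (Ec) the same argument applies to \eqref{eq:critic}, with $\varphi_{i,a}$
in place of the differences. If $\lambda_c>0$, the coordinate terms alone are
$\lambda_c$-exciting. For the last assertion, take $\vartheta$ and $p$
constant.
\end{proof}

We can now define the trapping sets. With empty maxima read as zero, let
\[
L_0:=1+\max_{\varphi_{i,a}\ne0}\frac{|r_{i,a}|}{|\varphi_{i,a}|},\qquad
M(L):=L+\max_{\psi_{i,a}\ne\psi_{i,a'}}
\frac{|r_{i,a}-r_{i,a'}|+\Lambda_cL\,|\varphi_{i,a}-\varphi_{i,a'}|}
{|\psi_{i,a}-\psi_{i,a'}|}.
\]
For $L\ge L_0$ put
\[
W_L:=\cC(\cV_c,L),\qquad
\Theta_L:=\begin{cases}\cC(\cV_a,M(L)),&R=\infty,\\ \Theta,&R<\infty,\end{cases}
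\qquad K_L:=\Theta_L\times W_L\times\Delta_S .
\]
Write $K:=K_{L_0}$ and $M_0:=M(L_0)$. The sets $K_L$ are compact, and every
bounded subset of $X$ lies in one of them. They do not depend on $Q$, $\tau$,
$\lambda_c$, $\varepsilon$, or $\delta$.

\begin{theorem}\label{thm:attractor}
Let $R\in(0,\infty]$, $\lambda_c\ge0$, and $\varepsilon,\delta>0$, and let
Assumption~\ref{ass:gen} hold.
\begin{itemize}
\item[(a)] System \eqref{eq:main} defines a continuous semiflow
$S_{\varepsilon,\delta}(t)$ on $X$, and every $K_L$ is forward invariant.
\item[(b)] Under Assumption~\ref{ass:span}, each bounded $B\subset X$ satisfies
$S_{\varepsilon,\delta}(t)B\subset K$ for $t\ge C_B(1+\varepsilon+\delta)$,
with $C_B$ independent of $\varepsilon$ and $\delta$. Hence
$\cA_{\varepsilon,\delta}:=\omega(K)$ is a compact global attractor. On it
$|w|\le\Lambda_cL_0$, and $|\theta|\le\Lambda_aM_0$ if $R=\infty$.
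\item[(c)] Suppose that the transition graph $\{(i,j):q_{ij}(\theta)>0\}$ does
not depend on $\theta$. Then a global attractor exists if and only if
Assumption~\ref{ass:span} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $R<\infty$, extend $Q$ to $\R^d$ by composing it with the nearest-point
projection onto $\Theta$. In all cases the vector field is then locally
Lipschitz on $\R^d\times\R^m\times\R^N$. Consider a maximal solution starting
in $K_L$. The propagators of a forward Kolmogorov equation are
column-stochastic, so $\mu(t)\in\Delta_S$ and all weights are nonnegative. The
critic targets are bounded by $L_0\le L$, so $w(t)\in W_L$ by
Lemma~\ref{lem:trap}. Thus $|w(t)|\le\Lambda_cL$, and the actor targets are
bounded by $M(L)$.

If $R=\infty$, Lemma~\ref{lem:trap} now gives $\theta(t)\in\Theta_L$. If
$R<\infty$, each coordinate solves a scalar equation
$\dot\theta_j=(R^2-\theta_j^2)h_j(t)$ with $h_j$ continuous. The constants
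$\pm R$ solve this equation, so by uniqueness the box, its interior, and each
of its facets are forward invariant. In both cases the solution stays in the
compact set $K_L$. It is therefore global, and it depends continuously on its
initial value.

(b) Choose $L$ with $B\subset K_L$, and take $\chi$ from
Lemma~\ref{lem:excite} with $\Theta'=\Theta_L$. From time $N\delta$ on, $w$
solves \eqref{eq:relax} with $(\chi/\varepsilon)$-exciting weights and targets
bounded by $L_0$. By Lemma~\ref{lem:trap}, it lies in $W_{L_0}$ after a further
time $\varepsilon(\Lambda_cL)^2/(4L_0^2\chi)$. From then on the actor targets
are bounded by $M_0$. If $R=\infty$, the same lemma places $\theta$ in
$\Theta_{L_0}$ after a further time $(\Lambda_aM(L))^2/(4M_0^2\chi)$. This
proves absorption. The bounds follow from
$\cA_{\varepsilon,\delta}\subset K$.

(c) Sufficiency is part (b). If Assumption~\ref{ass:span} fails, it fails on a
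set $I$ that is closed for every $Q_\theta$. A law supported in $I$ at time
zero then stays supported in $I$. If $R=\infty$ and (Ea) fails on $I$, take
$u\ne0$ orthogonal to all $\psi_{i,a}-\psi_{i,a'}$ with $i\in I$. By
\eqref{eq:actor}, $u\cdot\theta$ is constant along these solutions. If
$\lambda_c=0$ and (Ec) fails on $I$, then \eqref{eq:critic} gives a conserved
quantity $u\cdot w$ in the same way. The conserved value is arbitrary, so no
bounded set attracts all points.
\end{proof}

\begin{remark}
Part (c) applies to all rates of the form
$q_{ij}(\theta)=\sum_a\pi_\theta(a\mid i)q_{ij}^a$, where the $(q_{ij}^a)$ are
fixed generators, because softmax probabilities are positive. Such rates may
tend to zero as $|\theta|\to\infty$, and the theorem allows this. For
$R=\infty$, redundant actor parameters, as in the tabular case, can be factored
out. If all the differences together span a subspace $E$, then the component of
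$\theta$ in $E^\perp$ is conserved and does not affect the policy, so one can
work on each translate of $E$.
\end{remark}

\begin{remark}
The dependence of the bound $\Lambda_aM_0$ on the determinant is of the right
order. Take $R=\infty$, $N=d$, two actions, $\varphi=0$, $\lambda_c>0$, and a
constant irreducible generator. For $0<\alpha<\pi/2$ let
\[
\psi_{i,2}=0,\qquad\psi_{1,1}=e_1,\qquad
\psi_{i,1}=(\sin\alpha)e_i-(\cos\alpha)e_{i-1}\quad(i\ge2),
\]
and let $r_{1,1}=1$ be the only nonzero reward. Then
$\Lambda_aM_0=2\cdot3^d/\sin^{d-1}\alpha$, and there is an equilibrium with
$\theta_i=\cot^{i-1}\alpha$. As $\alpha\to0$, the bound is attained up to a
factor depending only on $d$.
\end{remark}

We now look more closely at the boxed system. Its global attractor is always
large.

\begin{proposition}\label{prop:onto}
If $R<\infty$ and Assumption~\ref{ass:span} holds, then the projection of
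$\cA_{\varepsilon,\delta}$ to the actor coordinate is all of $\Theta$.
\end{proposition}

\begin{proof}
Fix $\theta^*\in\Theta$, $t\ge0$, and $(w_0,\mu_0)\in W_{L_0}\times\Delta_S$.
The map $\theta_0\mapsto\theta(t)-\theta^*$ is continuous on $\Theta$. Since
facets are invariant, its $j$th component is nonnegative on $\{\theta_j=R\}$
and nonpositive on $\{\theta_j=-R\}$. By the Poincar\'e--Miranda theorem, such
a map has a zero. The compact sets
$S_{\varepsilon,\delta}(t)K\cap\{\theta=\theta^*\}$ are therefore nonempty.
They decrease with $t$, so their intersection is nonempty.
\end{proof}

For a large box, orbits starting in the interior approach a much smaller set.
Let $X^\circ:=(-R,R)^d\times\R^m\times\Delta_S$.

\begin{theorem}\label{thm:interior}
There is $R_0$, depending only on the rewards and the features, with the
following property. Suppose that $R_0\le R<\infty$ and that
Assumption~\ref{ass:span} and \textup{(Ea)} hold. Then there is a compact set
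$\Theta^\circ\subset(-R,R)^d$, independent of $\varepsilon$ and $\delta$, such
that $K^\circ:=\Theta^\circ\times W_{L_0}\times\Delta_S$ is forward invariant
and absorbs every compact subset of $X^\circ$. The set
$\cA^\circ_{\varepsilon,\delta}:=\omega(K^\circ)$ attracts every compact subset
of $X^\circ$, and $|\theta|\le2\Lambda_aM_0$ on it.
\end{theorem}

\begin{proof}
We adapt the proof of Lemma~\ref{lem:trap}, replacing orthogonal projections by
Bregman projections \cite{Bre}. Let $\Omega:=(-1,1)^d$, $x:=\theta/R$, and
$y:=\arctanh x$, taken coordinatewise. The actor equation becomes
\begin{equation}\label{eq:mirror}
\dot y=R\widetilde G=-R^2\sum_lc_l\,(v_l\cdot x-z_l/R)\,v_l .
\end{equation}
For $u\in\overline\Omega$ and $x\in\Omega$ define
\begin{gather*}
\Phi(u):=\tfrac12\sum_j\bigl[(1+u_j)\log(1+u_j)+(1-u_j)\log(1-u_j)\bigr],\\
\cB(u,x):=\Phi(u)-\Phi(x)-\nabla\Phi(x)\cdot(u-x).
\end{gather*}
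The function $\Phi$ is continuous on $\overline\Omega$. On $\Omega$ we have
$\nabla\Phi=\arctanh$ and $\nabla^2\Phi\ge I_d$, so $\cB(u,x)\ge|u-x|^2/2$.
Moreover $\cB(u,x)\to0$ as $x\to u$, even for $u\in\partial\Omega$, because
$(1-s)\arctanh s\to0$ as $s\uparrow1$.

For a flat $F$ of $\cV_a$ let
\[
f_F(y):=\max_{u\in F\cap\overline\Omega}\bigl(u\cdot y-\Phi(u)\bigr).
\]
The maximizer $u_F$ is unique by strict convexity, so $f_F$ is $C^1$ with
$\nabla f_F=u_F$. It lies in $\Omega$, since for $u\in\partial\Omega$ the
derivative of $s\mapsto\Phi(su)$ tends to $+\infty$ as $s\uparrow1$. Hence
$y-\nabla\Phi(u_F)\perp F$, which gives
\begin{equation}\label{eq:breg}
f_F(y)-\bigl(u'\cdot y-\Phi(u')\bigr)=\cB(u',u_F)
\qquad\text{for all }u'\in F\cap\overline\Omega .
\end{equation}
Note that $u_{\R^d}=x$ and $f_{\{0\}}=0$.

For every $\kappa>0$ there is $H(\kappa)>0$ such that, for all flats $F$, all
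$v\in\cV_a$, and all $u\in F\cap\Omega$,
\begin{equation}\label{eq:modulus}
\inf_{u'\in F\cap v^\perp\cap\overline\Omega}\cB(u',u)\ge\kappa
\quad\Longrightarrow\quad|v\cdot u|\ge3H(\kappa).
\end{equation}
Indeed, otherwise there would be a fixed pair $F,v$ and a sequence $u^n$
satisfying the left side with $v\cdot u^n\to0$. A subsequence would converge to
some $u'\in F\cap v^\perp\cap\overline\Omega$, and then $\cB(u',u^n)\to0$, a
contradiction.

Let $\zeta:=(2\Lambda_a)^{-1/2}<1/2$ and $\kappa_d:=\zeta^2/2$. For
$k=d-1,\dots,0$ in turn, put $H_k:=H(\kappa_{k+1}/2)$ and
\[
\kappa_k:=\tfrac12\min\{\kappa_{k+1},H_k^2\}\quad\text{if }k\ge1,
\qquad\kappa_0:=0 .
\]
Set $H_*:=\min_kH_k$ and $R_0:=M_0/H_*$, and define
\[
V^\circ(y):=\max_F\bigl(f_F(y)+\kappa_{\codim F}\bigr),\qquad
\Theta^\circ:=\{R\tanh y:V^\circ(y)\le\kappa_d\}.
\]
If $V^\circ(y)\le\kappa_d$, then $\cB(0,x)=f_{\R^d}(y)\le\kappa_d$ by
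\eqref{eq:breg}, so $|x|\le\zeta$. Thus $\Theta^\circ$ is a compact subset of
the open box, and it contains $0$.

Let $F$ attain the maximum at $y$, with $k:=\codim F$ and $u:=u_F$. Comparison
with $\R^d$ gives $\cB(u,x)=f_{\R^d}(y)-f_F(y)\le\kappa_k$. Suppose that
$v\in\cV_a$ and $v\cdot u\ne0$. Then $k<d$ and
$|u-x|\le\sqrt{2\kappa_k}\le H_k$. Comparison with $F'=F\cap v^\perp$, together
with \eqref{eq:breg}, gives
\[
\cB(u',u)\ge f_F(y)-f_{F'}(y)\ge\kappa_{k+1}-\kappa_k\ge\kappa_{k+1}/2
\qquad\text{for all }u'\in F'\cap\overline\Omega .
\]
By \eqref{eq:modulus}, $|v\cdot u|\ge3H_k$. If $|z|\le M_0$ and $R\ge R_0$,
then $v\cdot x-z/R$ differs from $v\cdot u$ by at most $2H_k$, so
$(v\cdot u)(v\cdot x-z/R)\ge3H_*^2$. Consequently, once $w\in W_{L_0}$,
\eqref{eq:mirror} yields
\[
\frac d{dt}V^\circ(y(t))\le-3R^2H_*^2\sum_{l:\,v_l\cdot u\ne0}c_l(t)
\qquad\text{for almost every }t .
\]
Hence $K^\circ$ is forward invariant.

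Now take initial data in a compact subset of $X^\circ$. By
Theorem~\ref{thm:attractor} and Lemma~\ref{lem:excite}, there is a common time
after which $w\in W_{L_0}$ and the actor weights are $\chi$-exciting. Until
then $\dot y=R\widetilde G$ is uniformly bounded, so $V^\circ$ is uniformly
bounded at that time. Afterwards $V^\circ$ decreases at rate at least
$3R^2H_*^2\chi$ as long as $V^\circ>\kappa_d$, since this inequality forces
$u\ne0$. This proves absorption, and hence attraction to $\omega(K^\circ)$.

It remains to bound $s_*:=\max|\theta|$ over $\cA^\circ_{\varepsilon,\delta}$.
On this set $|x|\le\zeta$. Since $|\arctanh x_j-x_j|\le|x_j|^3$ for
$|x_j|\le1/2$, the variable $\xi:=Ry$ satisfies $|\theta|\le|\xi|$ and
$|\xi-\theta|\le\zeta^2s_*$. By \eqref{eq:mirror}, $\xi$ solves
\eqref{eq:relax} with weights $R^2c_l$ and targets $z_l+v_l\cdot(\xi-\theta)$.
Every point of $\cA^\circ_{\varepsilon,\delta}$ is the endpoint of arbitrarily
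long orbits in this compact set. Lemmas~\ref{lem:trap} and~\ref{lem:excite}
therefore give
\[
s_*\le\Lambda_a(M_0+\zeta^2s_*)=\Lambda_aM_0+s_*/2 ,
\]
so $s_*\le2\Lambda_aM_0$.
\end{proof}

\begin{remark}
The matrix $D(\theta)$ is invertible on $\Theta^\circ$, so every equilibrium in
$\cA^\circ_{\varepsilon,\delta}$ satisfies $\widetilde G=0$. This supplies the
interiority argument mentioned in \cite[Remark~3]{Pry}.
\end{remark}

\section{Stationary distribution and pathwise mixing}

To write down a reduced system, one needs a stationary distribution attached to
each policy. We assume only that it is unique, and derive the stability
estimates from that. Let $\cZ:=\{\xi\in\R^N:\sum_i\xi_i=0\}$.

\begin{assumption}\label{ass:unique}
For every $\theta\in\Theta$, exactly one $\mu_\theta\in\Delta_S$ satisfies
$Q_\theta^*\mu_\theta=0$.
\end{assumption}

\begin{proposition}\label{prop:path}
Let Assumptions~\ref{ass:gen} and~\ref{ass:unique} hold, and let
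$\Theta'\subset\Theta$ be compact. There are $C,\gamma>0$ such that, for every
$\delta>0$ and every measurable path $\vartheta$ in $\Theta'$, the propagator
$P(t,s)$ of $\delta\dot p=Q_{\vartheta(t)}^*p$ satisfies
\[
|P(t,s)\xi|_1\le Ce^{-\gamma(t-s)/\delta}|\xi|_1
\qquad\text{for }\xi\in\cZ,\ t\ge s .
\]
Moreover, $\theta\mapsto\mu_\theta$ is Lipschitz on $\Theta'$.
\end{proposition}

\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. Every closed set carries an
invariant law, so $Q_\theta$ cannot have two disjoint closed sets. By
compactness there is $h>0$ such that $\out_\theta(I)+\out_\theta(I')\ge2h$ for
all $\theta\in\Theta'$ and all disjoint nonempty $I,I'$.

Consider the two solutions that start from $e_i$ and $e_j$ at time $s$, and put
$I_0=\{i\}$ and $I_0'=\{j\}$. Lemma~\ref{lem:spread} gives increasing sets
$I_k$ and $I_k'$ on which the respective solutions are at least $\beta^k$ at
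time $s+k\delta$. As long as $I_k$ and $I_k'$ are disjoint, one of them has
average outflow at least $h$ during the next step, and that set can be
enlarged. Hence $I_N\cap I_N'\ne\emptyset$, and so
\[
|P(s+N\delta,s)(e_i-e_j)|_1\le2(1-\beta^N).
\]
Each $\xi\in\cZ$ with $|\xi|_1=2$ equals the convex combination
$\sum_{i,j}\xi_i^+\xi_j^-(e_i-e_j)$. Thus $P(s+N\delta,s)$ has norm at most
$1-\beta^N$ on $\cZ$. All propagators are nonexpansive in $\ell^1$, so
iteration gives the estimate with $C=(1-\beta^N)^{-1}$ and
$\gamma=N^{-1}\log C$.

The Lipschitz bound follows from the resolvent argument of
\cite[Proposition~5]{Pry}. Applying the estimate to a constant path gives
\[
\mu_\theta-\mu_{\theta'}
=-\int_0^\infty e^{tQ_\theta^*}Q_\theta^*(\mu_\theta-\mu_{\theta'})\,dt
=\int_0^\infty e^{tQ_\theta^*}(Q_\theta^*-Q_{\theta'}^*)\mu_{\theta'}\,dt ,
\]
whence $|\mu_\theta-\mu_{\theta'}|_1\le
(C/\gamma)\|Q_\theta^*-Q_{\theta'}^*\|_{1\to1}$.
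\end{proof}

Uniform mixing implies uniqueness of the invariant law. On a box, the mixing
and pathwise hypotheses of \cite[Assumptions~4 and~7]{Pry} are therefore both
equivalent to Assumption~\ref{ass:unique}.

Suppose from now on that Assumptions~\ref{ass:span} and~\ref{ass:unique} hold.
By the last assertion of Lemma~\ref{lem:excite}, the matrix
$A(\theta,\mu_\theta)=\sum_lc_lv_lv_l^\top$ is positive definite. Hence
\[
w_\theta:=A(\theta,\mu_\theta)^{-1}b(\theta,\mu_\theta)
\]
is locally Lipschitz in $\theta$. It is a constant solution of the frozen
critic equation, so $w_\theta\in W_{L_0}$ by Lemma~\ref{lem:trap}. The two
reduced systems are
\begin{align}
\dot\theta&=G(\theta,w,\mu_\theta),\qquad
\varepsilon\dot w=b(\theta,\mu_\theta)-A(\theta,\mu_\theta)w,\label{eq:red1}\\
\dot\theta&=G(\theta,w_\theta,\mu_\theta).\label{eq:red2}
\end{align}
The proof of Theorem~\ref{thm:attractor}(a),(b) uses the state law only through
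the nonnegativity and excitation of the weights, and these hold at
$(\theta,\mu_\theta)$. Both reduced systems therefore define semiflows. The
sets $\Theta_L\times W_L$ and $\Theta_L$, respectively, are forward invariant,
they are absorbing for $L=L_0$, and global attractors exist.

We lift the reduced systems to $X$ by $(\theta,w)\mapsto(\theta,w,\mu_\theta)$
and $\theta\mapsto(\theta,w_\theta,\mu_\theta)$. For
$x_0=(\theta_0,w_0,\mu_0)$, let $\Gamma_{\varepsilon,0}(t)x_0$ and
$\Gamma_{0,0}(t)x_0$ be the lifted solutions of \eqref{eq:red1} and
\eqref{eq:red2} that start from $(\theta_0,w_0)$ and $\theta_0$. The lifted
attractors are denoted by $\widehat\cA_{\varepsilon,0}$ and
$\widehat\cA_{0,0}$. Under its hypotheses, Theorem~\ref{thm:interior} carries
over to the reduced systems for the same reason, with the same $\Theta^\circ$.
It gives lifted interior attractors $\widehat\cA^\circ_{\varepsilon,0}$ and
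$\widehat\cA^\circ_{0,0}$.

\section{Fast-slow reduction}

The sets $K_L$ do not depend on the timescales. The estimates of the previous
section are therefore needed only on a fixed compact set of policies, even when
the actor is unconfined and mixing deteriorates at infinity.

\begin{theorem}\label{thm:tracking}
Let $R\in(0,\infty]$ and $\lambda_c\ge0$, let Assumptions~\ref{ass:span}
and~\ref{ass:unique} hold, and fix $L\ge L_0$. Write
$\sigma:=\varepsilon+\delta$. There are $C,\gamma,\gamma'>0$, independent of
$\varepsilon$ and $\delta$, such that every solution of \eqref{eq:main} with
$x_0\in K_L$ satisfies, for all $t\ge0$,
\begin{align}
|\mu(t)-\mu_{\theta(t)}|_1
&\le C\bigl(e^{-\gamma t/\delta}|\mu_0-\mu_{\theta_0}|_1+\delta\bigr),
\label{eq:mu}\\
|w(t)-w_{\theta(t)}|&\le C\bigl(e^{-\gamma't/\sigma}+\sigma\bigr).\label{eq:w}
\end{align}
For every $T>0$ and all $t\in[0,T]$,
\begin{align}
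d_X\bigl(S_{\varepsilon,\delta}(t)x_0,\Gamma_{\varepsilon,0}(t)x_0\bigr)
&\le C_{T,\varepsilon}
\bigl(e^{-\gamma t/\delta}|\mu_0-\mu_{\theta_0}|_1+\delta\bigr),
\label{eq:track1}\\
d_X\bigl(S_{\varepsilon,\delta}(t)x_0,\Gamma_{0,0}(t)x_0\bigr)
&\le C_T\bigl(e^{-\gamma't/\sigma}+\sigma\bigr).\label{eq:track2}
\end{align}
Here $C_{T,\varepsilon}$ is independent of $\delta$ and $x_0$, and $C_T$ is
independent of $\varepsilon$, $\delta$, and $x_0$.
\end{theorem}

\begin{proof}
The solution stays in $K_L$, so $|\dot\theta|$ is bounded independently of
$\varepsilon$ and $\delta$. Hence $t\mapsto\mu_{\theta(t)}$ and
$t\mapsto w_{\theta(t)}$ are Lipschitz, with constants independent of
$\varepsilon$ and $\delta$. The defect $\eta:=\mu-\mu_\theta\in\cZ$ satisfies
$\dot\eta=\delta^{-1}Q_\theta^*\eta-\frac d{dt}\mu_\theta$ almost everywhere.
Proposition~\ref{prop:path} with $\Theta'=\Theta_L$ gives
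\[
|\eta(t)|_1\le Ce^{-\gamma t/\delta}|\eta(0)|_1
+C\int_0^te^{-\gamma(t-s)/\delta}\,ds ,
\]
which implies \eqref{eq:mu}.

The matrix $A(\theta,\mu)$ may be singular, so for the critic we take
$A(\theta,\mu_\theta)$ as the principal part. It is bounded below by
$\alpha I_m$ on $\Theta_L$, for some $\alpha>0$. The defect $\xi:=w-w_\theta$
satisfies $\varepsilon\dot\xi=-A(\theta,\mu_\theta)\xi+f$, where
\[
f:=b(\theta,\mu)-b(\theta,\mu_\theta)
-\bigl(A(\theta,\mu)-A(\theta,\mu_\theta)\bigr)w
-\varepsilon\frac d{dt}w_\theta .
\]
Since $w$ stays in $W_L$, \eqref{eq:mu} gives
$|f(s)|\le C(e^{-\gamma s/\delta}+\sigma)$. Therefore
\[
|\xi(t)|\le e^{-\alpha t/\varepsilon}|\xi(0)|
+\frac C\varepsilon\int_0^te^{-\alpha(t-s)/\varepsilon}
\bigl(e^{-\gamma s/\delta}+\sigma\bigr)\,ds .
\]
With $\gamma':=\min\{\alpha/2,\gamma\}$ we have
\[
e^{-\alpha(t-s)/\varepsilon}e^{-\gamma s/\delta}
\le e^{-\alpha(t-s)/(2\varepsilon)}e^{-\gamma't/\sigma},
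\]
and \eqref{eq:w} follows by integration.

Let $(\bar\theta,\bar w)$ solve \eqref{eq:red1} from $(\theta_0,w_0)$, and put
$E:=|\theta-\bar\theta|+|w-\bar w|$. Both solutions stay in a compact set on
which all the fields are Lipschitz. Hence
$E(t)\le C_\varepsilon\int_0^t(E+|\eta|_1)\,ds$. By \eqref{eq:mu},
$\int_0^T|\eta|_1\,ds\le C(1+T)\delta$, so Gronwall's inequality gives
$E\le C_{T,\varepsilon}\delta$ on $[0,T]$. Together with
$|\mu-\mu_{\bar\theta}|_1\le|\eta|_1+CE$, this proves \eqref{eq:track1}.

Finally, let $\bar\theta$ solve \eqref{eq:red2} from $\theta_0$, and put
$E:=|\theta-\bar\theta|$. Now $E(t)\le C\int_0^t(E+|\eta|_1+|\xi|)\,ds$, with
$C$ independent of $\varepsilon$ and $\delta$. By \eqref{eq:mu}, \eqref{eq:w},
and Gronwall's inequality, $E\le C_T\sigma$ on $[0,T]$. The left side of
\eqref{eq:track2} is at most $CE+|\eta|_1+|\xi|$, which completes the proof.
\end{proof}

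\begin{corollary}\label{cor:usc}
Let Assumptions~\ref{ass:span} and~\ref{ass:unique} hold.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$,
$\dist_X(\cA_{\varepsilon,\delta},\widehat\cA_{\varepsilon,0})\to0$ as
$\delta\to0$. Also
$\dist_X(\cA_{\varepsilon,\delta},\widehat\cA_{0,0})\to0$ as
$(\varepsilon,\delta)\to(0,0)$, with no restriction on $\varepsilon/\delta$.
Under the hypotheses of Theorem~\ref{thm:interior}, both statements hold for
the interior attractors as well.
\item[(b)] If $R<\infty$, then
$\widehat\cA_{0,0}=\{(\theta,w_\theta,\mu_\theta):\theta\in\Theta\}$, and
\[
\dist_X(\cA_{\varepsilon,\delta},\widehat\cA_{0,0})
+\dist_X(\widehat\cA_{0,0},\cA_{\varepsilon,\delta})
\le C(\varepsilon+\delta)
\]
with $C$ independent of $\varepsilon$ and $\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $\Gamma$ be either lifted reduced flow, and let $\widehat\cA$ be its
attractor. For every $T>0$, invariance gives
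$\cA_{\varepsilon,\delta}\subset S_{\varepsilon,\delta}(T)K$. Hence
\[
\dist_X(\cA_{\varepsilon,\delta},\widehat\cA)
\le\sup_{x_0\in K}d_X\bigl(S_{\varepsilon,\delta}(T)x_0,\Gamma(T)x_0\bigr)
+\dist_X\bigl(\Gamma(T)K,\widehat\cA\bigr).
\]
The second term tends to zero as $T\to\infty$. For fixed $T$, the first tends
to zero in the relevant limit by \eqref{eq:track1} or \eqref{eq:track2}. For
the interior attractors, replace $K$ by $K^\circ\subset K$.

(b) Solutions of \eqref{eq:red2} stay in the box in both time directions, by
the uniqueness argument in Theorem~\ref{thm:attractor}(a). Thus $\Theta$ is
invariant and is the attractor of \eqref{eq:red2}. Each point of
$\cA_{\varepsilon,\delta}$ is the endpoint of arbitrarily long orbits in $K$.
Letting $t\to\infty$ in \eqref{eq:mu} and \eqref{eq:w} shows that
$|w-w_\theta|+|\mu-\mu_\theta|_1\le C\sigma$ on $\cA_{\varepsilon,\delta}$.
This bounds the first semidistance. It also bounds the second, because by
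Proposition~\ref{prop:onto} the attractor has a point above every
$\theta\in\Theta$.
\end{proof}

\section{A two-state example}

We remove the box from the example of \cite[Section~6]{Pry} and allow any
$\lambda_c\ge0$. There are two states and two actions, and $d=m=\tau=1$. The
features are $(\psi_{i,a},\varphi_{i,a})=(1,1)$ for $a=i$ and $(-1,0)$ for
$a\ne i$. The nonzero rewards are $r_{1,1}=1$ and $r_{2,2}=1/2$. We extend the
rates to $\theta\in\R$ by
\[
q_{12}=1-\tfrac12s(\theta),\qquad q_{21}=1+\tfrac12s(\theta),\qquad
s(\theta):=\max\{-1,\min\{\theta,1\}\}.
\]
The chain is irreducible, and Assumptions~\ref{ass:span} and~\ref{ass:unique}
hold with $R=\infty$. With $p:=(1+e^{-2\theta})^{-1}$ and
$g(\theta):=p/(\lambda_c+p)$, the system reads
\begin{align*}
\dot\theta&=4p(1-p)\Bigl(\frac{1+\mu_1}4+\frac w2-\theta\Bigr),\\
\varepsilon\dot w&=(\lambda_c+p)\Bigl(g(\theta)\frac{1+\mu_1}2-w\Bigr),\\
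\delta\dot\mu_1&=2\Bigl(\frac12+\frac{s(\theta)}4-\mu_1\Bigr).
\end{align*}

Theorem~\ref{thm:attractor} gives a compact global attractor, which we can
identify. Each of its points lies on a complete orbit inside it. Where a
coordinate attains its maximum or minimum over the attractor, its time
derivative therefore vanishes. Write $\osc$ for the maximum minus the minimum
over the attractor. Since $0<g\le1$ and
$0\le g'=2\lambda_cp(1-p)/(\lambda_c+p)^2\le1/2$, the three equations give
\[
\osc\theta\le\tfrac14\osc\mu_1+\tfrac12\osc w,\qquad
\osc w\le\tfrac12\osc\theta+\tfrac12\osc\mu_1,\qquad
\osc\mu_1\le\tfrac14\osc\theta .
\]
Hence $\osc\theta\le\frac38\osc\theta$, and all three oscillations vanish. The
attractor is a single point for all $\varepsilon,\delta>0$ and
$\lambda_c\ge0$. For $\lambda_c=0$ it is $(\theta,w,\mu_1)=(6/7,6/7,5/7)$.

With the box $R=1$ used in \cite{Pry}, the global attractor projects onto
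$[-1,1]$ by Proposition~\ref{prop:onto}. The single point observed numerically
there is the limit of the plotted orbits, and it is only a part of that
attractor.

\section{Discussion}

In this model, boundedness comes from the entropy term in the actor and the
least-squares form of the critic. It does not depend on how the policy
reshapes the population. The chain matters at two later points: the features
must span on its closed classes for the system to forget its initial
parameters, and its invariant law must be unique for the reduced equations to
be defined.

The trapping sets also apply to sampled updates. The projection onto a
hyperplane $\{v_l\cdot x=z_l\}$ with $|z_l|\le M$ is a long-time limit of
\eqref{eq:relax}, so it preserves $\cC(\cV,M)$. By convexity, so does every
step $x\mapsto x-\sum_lc_l(v_l\cdot x-z_l)v_l$ with $\sum_lc_l\le1$. For
$R=\infty$, the iteration
\[
\theta^+=\theta+\alpha\,\widetilde G(\theta,w,e_i),\qquad
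w^+=w+\beta\bigl((r_{i,a}-\varphi_{i,a}\cdot w)\varphi_{i,a}-\lambda_cw\bigr)
\]
therefore preserves $\Theta_L\times W_L$ for every sequence of samples $(i,a)$,
provided that the step sizes $\alpha,\beta\ge0$ satisfy
$\alpha\max|\psi_{i,a}-\psi_{i,a'}|^2\le\tau$ and
$\beta(\lambda_c+\max|\varphi_{i,a}|^2)\le1$.

Some questions remain open. We prove necessity of the spanning condition only
for a fixed transition graph. Outside the setting of
Corollary~\ref{cor:usc}(b), the convergence of attractors that we obtain is
one-sided and has no rate. Finally, a temporal-difference critic does not have
the form \eqref{eq:relax}, so bootstrapping would require a separate bound on
the critic.

\end{document}
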